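\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\wv}{\bm{w}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ECP}{E^{\mathrm{CP}}}
\newcommand{\Rinit}{\mathcal{R}_{\mathrm{init}}}

\begin{document}

\title{A Short Proof of the Synchronization Regret Bound for Distributed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the scheme of Zhang, Miyamoto, Combes and Yang, which
synchronizes two players of a \emph{distributed $K$-armed bandit} with
regret of order $K\log T$ over a horizon $T$. We give a short,
self-contained proof of its finite-length regret bound, with the same
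\emph{universal decoder}, the same error exponent and a smaller
prefactor. One inequality bounds the probability of each reward
sequence that can mislead the decoder by a function of the arm means,
divided by the size of a type class. Summing it yields both the
exponent and a single codebook that is good for all arm means.
\end{abstract}

\begin{IEEEkeywords}
Multi-Player Bandits, Synchronization, Universal Decoding
\end{IEEEkeywords}

\section{Introduction}

In a multi-player bandit, several players repeatedly pull arms from a
common set of $K$ arms with unknown means $\mu=(\mu_1,\dots,\mu_K)$;
see~\cite{survey} for a survey. A player who is alone on arm $x$
receives a Bernoulli reward of mean $\mu_x$. Players who share an arm
receive $0$ and are not told that they collided. Since all players run
the same algorithm, they usually begin by acquiring distinct
identifiers. The regret $\Rinit$ of this \emph{synchronization} phase
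is the subject of this paper.

For two players and horizon $T$, procedures built on Musical
Chairs~\cite{rosenski,sicmmab,shi} give $\Rinit$ of order
$K\log T/\min_x\mu_x$ when the smallest mean is known. The procedure
of~\cite{huang} gives order $K^2\log T$ with no prior knowledge. Zhang,
Miyamoto, Combes and Yang~\cite{zmcy} obtain order $K\log T$ when the
largest mean is known, by having the players exchange random messages
over the bandit channel of~\cite{banditchannel}. Their main
result~\cite[Thm.~5]{zmcy} states that one code, with a decoder that
does not know $\mu$, satisfies an explicit regret bound for every $\mu$.

The argument outlined in~\cite{zmcy} has two stages. Gallager's
method~\cite{gallager} bounds the error of maximum-likelihood (ML)
decoding for i.i.d.\ codes. The universal decoder is then compared with
ML decoding for constant-composition codes,
following~\cite{ziv,federlapidoth}. To complete this route, one must
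also pass from one ensemble to the other, and from an ensemble average
at each $\mu$ to one code for all $\mu$. The latter step can be done by
a union bound over finitely many channels followed by a change of
measure~\cite{federlapidoth,elkayam}. Another route is the packing
lemma of Csisz\'ar and K\"orner~\cite[Ch.~10]{ck}, which, together with
entropy estimates for type classes, gives the exponent as a
minimization that must then be evaluated. The follow-up
work~\cite{multiway} covers more players and interactive schemes, but
leaves aside universal decoding and regret. Table~\ref{tab:routes}
compares the available routes with ours.

\begin{table}[t]
\caption{Routes to a code and a decoder that work for all channels.}
\label{tab:routes}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|p{2.8cm}|p{2.8cm}|}
\hline
Reference & Error exponent & Single code \\ \hline\hline
\cite{zmcy} & Gallager bound and comparison with ML & not detailed \\ \hline
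\cite{federlapidoth,elkayam} & comparison with ML & finite set of channels, change of measure \\ \hline
\cite{ck} & minimization over types & packing lemma \\ \hline
This work & Lemma~\ref{lem:key} & Lemma~\ref{lem:key} \\ \hline
\end{tabular}
\end{table}

\paragraph*{Our Contributions}
1)~We prove a pointwise inequality for the universal decoder
(Lemma~\ref{lem:key}) that separates $\mu$ from the codewords.
2)~We deduce \cite[Thm.~5 and Cor.~6]{zmcy} from it by a union bound,
one average over codebooks and the AM--GM inequality. The proof needs
no ML decoder, entropy estimate, optimization over types or
discretization of $\mu$, and it invokes no result from the literature.
The intermediate results \cite[Thms.~1, 2 and~4]{zmcy} are bypassed
rather than reproved.

The ingredients are classical, and our contribution is their
combination. Selecting a code by a channel-independent count of joint
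types is the idea behind the packing lemma~\cite{ck}. Weighting a
sequence by the inverse size of its type class is standard in universal
coding and decoding; see, e.g.,~\cite{merhav}. The square-root tilt in
Lemma~\ref{lem:key} is the one behind Gallager's bound at
$\rho=1$~\cite{gallager} and Ar{\i}kan's guessing bound~\cite{arikan}.
Tilted and empirical-entropy metrics are studied together
in~\cite{guessing}.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$, use natural logarithms, and set $0^0=1$.
Bold letters are sequences of length $n$. Throughout, $K\ge2$,
$\mu\in[0,1]^K$, and $\mu_{(1)}\ge\mu_{(2)}$ are the two largest means.

\section{Channel Model and Synchronization Scheme}
\label{sec:model}

We recall the scheme of~\cite{zmcy}. A player who pulls $x$ while the
other pulls $x'$ sees a reward $y\in\{0,1\}$ with law
$W_\mu(y\mid x,x')$, where $W_\mu(1\mid x,x')$ equals $\mu_x$ if
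$x\ne x'$ and $0$ otherwise. Rounds are independent given the arms
pulled, so $W_\mu(\yv\mid\xv,\xv')=\prod_t W_\mu(y_t\mid x_t,x'_t)$.

Let $\Acal_1,\dots,\Acal_N$ be the $N=\binom K2$ pairs of arms. Split
the first $n\le T$ rounds into $N$ blocks of lengths
$n_b\in\{\lfloor n/N\rfloor,\lfloor n/N\rfloor+1\}$, and let $b(t)$ be
the block of round $t$. A \emph{combinatorial-pair (CP) codebook} is a
list $\Ccal=(\xv^{(1)},\dots,\xv^{(M)})$ of $M\ge2$ words from
\[
  \Omega=\prod_{t\in[n]}\Acal_{b(t)},\qquad |\Omega|=2^n .
\]
In a \emph{random} CP codebook the words are independent and uniform
on $\Omega$.

Each player $j\in\{1,2\}$ independently draws a uniform message
$M_j\in[M]$, plays $\xv=\xv^{(M_j)}$ and observes rewards $\yv$. Its
estimate of the other message is an index $m\ne M_j$ maximizing
$u(\xv^{(m)}\mid\xv,\yv)$, with any rule for ties, where
\begin{equation}
  u(\xv'\mid\xv,\yv)=\prod_{t\in[n]}\widehat P_{b(t)}(x'_t\mid x_t,y_t).
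  \label{eq:metric}
\end{equation}
Here $\widehat P_b$ is the empirical conditional law of $x'_t$ given
$(x_t,y_t)$ in block $b$. Equivalently,
$u=\exp(-\sum_b n_b\widehat H_b)$, with $\widehat H_b$ the
corresponding empirical conditional entropy. This is therefore the
universal decoder of~\cite[Sec.~IV]{zmcy}.

The player takes the identifier $Z_j=1$ if $M_j$ is smaller than its
estimate, and $Z_j=2$ otherwise. Thus $Z_1\ne Z_2$ whenever the
messages differ and both are decoded correctly. The synchronization
regret is
\begin{equation}
  \Rinit=(\mu_{(1)}+\mu_{(2)})\big(n+(T-n)\PP\{Z_1=Z_2\}\big)-G,
  \label{eq:regret}
\end{equation}
where $G$ is the expected reward collected. We only use $G\ge0$.

With $\kappa_x=1-\sqrt{1-\mu_x}$, the error exponent of~\cite{zmcy} is
\begin{equation}
  \ECP(\mu)=-\log\Big(1-\frac1{2K}\sum_{x\in[K]}\kappa_x\Big).
  \label{eq:exponent}
\end{equation}

\section{Error Analysis of the Universal Decoder}
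\label{sec:error}

A \emph{kernel} $V$ assigns a distribution $V_b(\cdot\mid x,y)$ on
$\Acal_b$ to each block $b$ and each $(x,y)\in\Acal_b\times\{0,1\}$. We
write $V(\xv'\mid\xv,\yv)=\prod_tV_{b(t)}(x'_t\mid x_t,y_t)$. Since
$p^a(1-p)^c$ is largest at the empirical frequency $p=a/(a+c)$,
\begin{equation}
  u(\xv'\mid\xv,\yv)=\max_V V(\xv'\mid\xv,\yv).
  \label{eq:max}
\end{equation}

A \emph{configuration} is a tuple
$\wv=(\xv,\xv',\xv'',\yv)\in\Omega^3\times\{0,1\}^n$ such that $y_t=0$
whenever $x_t=x'_t$. Its entries stand for a player's own word, the
other player's word, a competing word, and the rewards. Its \emph{type
class} $\Tcal(\wv)$ is the set of configurations obtained from $\wv$ by
permuting the rounds within each block. Finally, let
\[
  \beta_b=1-\frac14\sum_{x\in\Acal_b}\kappa_x\in[\tfrac12,1],
  \qquad
  \beta(\mu)=\prod_{b\in[N]}\beta_b^{\,n_b}.
\]

\begin{lemma}[Pointwise bound]
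\label{lem:key}
If a configuration $\wv$ satisfies
$u(\xv''\mid\xv,\yv)\ge u(\xv'\mid\xv,\yv)$, then for every $\mu$,
\[
  W_\mu(\yv\mid\xv,\xv')\le\frac{8^n\beta(\mu)}{|\Tcal(\wv)|}.
\]
\end{lemma}

\begin{IEEEproof}
With $r=\sqrt{1-\mu_x}$, the following table defines a function $S$ and
a kernel $V$ such that $W_\mu(y\mid x,x')=S(x,y)\,V_b(x'\mid x,y)^2$
for $x,x'\in\Acal_b$:
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{c|ccc}
 & W_\mu & S & V_b\\ \hline
y=0,\ x'=x    & 1     & (1+r)^2 & 1/(1+r)\\
y=0,\ x'\ne x & r^2   & (1+r)^2 & r/(1+r)\\
y=1,\ x'=x    & 0     & 1-r^2   & 0\\
y=1,\ x'\ne x & 1-r^2 & 1-r^2   & 1
\end{array}
\]
As $S(x,0)+S(x,1)=4-2\kappa_x$, the sum of $S$ over
$\Acal_b\times\{0,1\}$ is $8\beta_b$. Hence
$P(\xv,\yv)=\prod_t S(x_t,y_t)/(8\beta_{b(t)})$ is a probability
distribution on $\Omega\times\{0,1\}^n$.

Fix a kernel $V^\star$ attaining the maximum~\eqref{eq:max} for
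$\xv''$. By~\eqref{eq:max} and the hypothesis,
$V(\xv'\mid\xv,\yv)\le V^\star(\xv''\mid\xv,\yv)$, so
\begin{align*}
  \frac{W_\mu(\yv\mid\xv,\xv')}{8^n\beta(\mu)}
  &=P(\xv,\yv)\,V(\xv'\mid\xv,\yv)^2\\
  &\le P(\xv,\yv)\,V(\xv'\mid\xv,\yv)\,V^\star(\xv''\mid\xv,\yv).
\end{align*}
With $V^\star$ held fixed, the last expression defines a probability
distribution on $\Omega^3\times\{0,1\}^n$. Permuting rounds within
blocks leaves it unchanged, so it is constant on $\Tcal(\wv)$. Its
value at $\wv$ is therefore at most $1/|\Tcal(\wv)|$.
\end{IEEEproof}

\begin{theorem}[Probability of synchronization error]
\label{thm:error}
Let $\ell=n/N+2$ and $\Gamma=2^N\ell^{11N}$. For all $n\ge1$ and
$M\ge2$ there is a CP codebook such that, for every $\mu$,
\begin{equation}
  \PP\{Z_1=Z_2\}\le \Gamma M e^{-n\ECP(\mu)}+M^{-1}.
  \label{eq:error}
\end{equation}
The bound also holds on average over a random CP codebook.
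\end{theorem}

\begin{IEEEproof}
Define two quantities that do not depend on $\mu$:
\begin{align*}
  g(\xv,\xv',\xv'')&=\sum_{\yv}\frac{8^n}{|\Tcal(\xv,\xv',\xv'',\yv)|},\\
  \Phi(\Ccal)&=\frac1{M^2}\sum_{m,m',m''}
     g\big(\xv^{(m)},\xv^{(m')},\xv^{(m'')}\big).
\end{align*}
The first sum is over the $\yv$ that give a configuration, and the
second is over ordered triples of distinct messages.

Suppose a player with message $m$ fails to decode $m'\ne m$. Then some
third message $m''$ has metric at least that of $m'$. By the union
bound and Lemma~\ref{lem:key}, the probability that $M_1\ne M_2$ and a
given player fails is at most $\beta(\mu)\Phi(\Ccal)$. Thus, for every
$\Ccal$ and every $\mu$,
\begin{equation}
  \PP\{Z_1=Z_2\}\le 2\beta(\mu)\,\Phi(\Ccal)+M^{-1}.
  \label{eq:separate}
\end{equation}

Each type class contributes exactly $1$ to $\sum_{\wv}1/|\Tcal(\wv)|$,
so the mean of $g$ over the $8^n$ points of $\Omega^3$ is the number of
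type classes. In each block, $(x_t,x'_t,x''_t,y_t)$ has $12$ possible
values, and a class is determined by the counts of $11$ of them in each
block. There are thus at most $\prod_b(n_b+1)^{11}\le\ell^{11N}$
classes. It follows that $\Phi(\Ccal)\le M\ell^{11N}$ on average over a
random CP codebook, and hence for some fixed codebook.

Lastly, every block has $n_b\ge n/N-1$, and at least one has
$n_b\ge n/N$. Since $\beta_b\in[\frac12,1]$, AM--GM gives
\[
  \frac{\beta(\mu)}{2^{N-1}}
  \le\prod_b\beta_b^{\,n/N}
  \le\Big(\frac1N\sum_b\beta_b\Big)^{n}
  =e^{-n\ECP(\mu)},
\]
where the equality holds because each arm lies in $K-1$ pairs.
Substituting both bounds in~\eqref{eq:separate} gives~\eqref{eq:error}.
\end{IEEEproof}

Although we do not need it below, the same bound holds for the
constant-composition codes considered in~\cite{zmcy}. Draw the words
from the set $\Omega_0\subseteq\Omega$ in which the smaller arm of
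$\Acal_b$ occurs $\lfloor n_b/2\rfloor$ times in each block $b$. The
central binomial coefficient is the largest, so
$2^n/|\Omega_0|\le\ell^N$. The $12$ counts in a block now satisfy four
independent linear equations, which fix their total and the three
compositions. Eight counts therefore determine the others, leaving at
most $\ell^{8N}$ classes. The mean of $g$ over $\Omega_0^3$ is at most
$\ell^{3N}\ell^{8N}=\ell^{11N}$, as before.

\section{Regret Bounds}
\label{sec:regret}

We now recover \cite[Thm.~5 and Cor.~6]{zmcy}. The first is stated with
the vanishing term
\[
  \delta'(n,K)=\frac{2K^3(K-1)}{n}\log\Big(\frac{2n}{K(K-1)}+2\Big)+\frac1n .
\]

\begin{theorem}[Finite-length regret]
\label{thm:regret}
For all $n\ge1$ and $M\ge2$ there is a CP codebook with $M$ words of
length $n$ such that, under universal decoding, for every $\mu$ and
every $T\ge n$,
\begin{equation}
  \Rinit\le(\mu_{(1)}+\mu_{(2)})
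  \Big[n+T\Big(\Gamma Me^{-n\ECP(\mu)}+\frac1M\Big)\Big].
  \label{eq:main}
\end{equation}
The same holds on average over a random CP codebook. Moreover,
\begin{equation}
  \Gamma e^{-n\ECP(\mu)}\le 2^{-n(\ECP(\mu)-\delta'(n,K))},
  \label{eq:compare}
\end{equation}
and inserting~\eqref{eq:compare} in~\eqref{eq:main} gives the bound
of~\cite[Thm.~5]{zmcy}.
\end{theorem}

\begin{IEEEproof}
Combining~\eqref{eq:regret} and~\eqref{eq:error}
gives~\eqref{eq:main}. Since $\ECP(\mu)\ge0$,
inequality~\eqref{eq:compare} follows once we show that $\Gamma$ is at
most $2^{n\delta'(n,K)}=2\,\ell^{4K^2N\log2}$. For $K=2$ we have $N=1$,
$\Gamma=2\ell^{11}$ and $11<16\log2$. For $K\ge3$ we have
$\Gamma\le\ell^{12N}$ and $12<36\log2$.
\end{IEEEproof}

\begin{cor}[Asymptotic regret]
\label{cor:regret}
Fix $\mu\ne0$, $\varepsilon>0$ and $0<E\le\ECP(\mu)$. Take
$M=\lceil T^{1+\varepsilon}\rceil$ and
$n=\lceil 2(1+\varepsilon)\log(T)/E\rceil$. With the codebook of
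Theorem~\ref{thm:regret}, or on average over a random CP codebook,
\[
  \limsup_{T\to\infty}\frac{\Rinit}{\log T}
  \le 2(1+\varepsilon)\frac{\mu_{(1)}+\mu_{(2)}}{E}.
\]
For $E=\ECP(\mu)$, the right-hand side is at most $8(1+\varepsilon)K$.
\end{cor}

\begin{IEEEproof}
We have $n\le T$ for large $T$, and
\[
  T\big(\Gamma Me^{-n\ECP(\mu)}+M^{-1}\big)\le(2\Gamma+1)\,T^{-\varepsilon}.
\]
This tends to $0$ because $\Gamma$ grows polynomially in $\log T$, so
the first claim follows from~\eqref{eq:main}. For the second, use
$-\log(1-s)\ge s$ and $\kappa_x\ge\mu_x/2$ in~\eqref{eq:exponent} to get
$\ECP(\mu)\ge\sum_x\mu_x/(4K)\ge(\mu_{(1)}+\mu_{(2)})/(4K)$.
\end{IEEEproof}

Players who know only $\mu_{(1)}$ may take $E=\mu_{(1)}/(4K)$, which
gives the constant $16(1+\varepsilon)K$. The discussion after
\cite[Cor.~6]{zmcy} states $8(1+\varepsilon)K$ for this case too, from
the inequality
$(\mu_{(1)}+\mu_{(2)})/\ECP(\mu_{(1)},0,\dots,0)\le4K$. That ratio
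tends to $8K$ when $\mu_{(1)}=\mu_{(2)}\to0$, so we do not claim the
smaller constant in this case. This affects neither the order
$K\log T$ nor the statements of \cite[Thm.~5 and Cor.~6]{zmcy}.

\section{Conclusion}

We gave a direct proof of the regret bound of~\cite{zmcy} for
two-player synchronization. It rests on~\eqref{eq:separate}, which
bounds the decoding error of any CP codebook by a function of the arm
means times a function of the codebook. The first factor carries the
error exponent. The mean of the second is controlled by the number of
type classes, so one codebook serves every bandit instance.

\end{document}
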